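\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbf{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\hj}{\hat{J}_c}
\newcommand{\hr}{\hat{r}_c}
\newcommand{\bj}{\bar{J}}
\newcommand{\tg}{\tilde{\Gamma}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{A Direct Proof of the Error Bound for the\\ Generalized Reduced Linear Program}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The generalized reduced linear program (GRLP) approximates the value function of a large Markov decision process using a few features and a few non-negative combinations of the Bellman inequalities. Lakshminarayanan and Bhatnagar bounded its error by $(6\eps+2\beta)/(1-\alpha)$, where $\alpha$ is the discount factor, $\eps$ is the error due to the features and $\beta$ is the error due to the constraints. Their proof develops two contraction operators and passes through an auxiliary fixed point. We give a proof of about a dozen lines, which checks that two explicit vectors are feasible and uses no contraction, iteration or auxiliary fixed point. It yields the stronger bound $(2\eps+2\beta)/(1-\alpha)$, and examples show that both constants are optimal. We also make explicit a condition on the parameter set that the original proof uses tacitly, and without which the original statement is false.
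\end{abstract}

\section{Introduction}
The optimal value function $J^*$ of a Markov decision process (MDP) solves a linear program with one variable per state and one constraint per state-action pair. For large MDPs both numbers must be reduced. The approximate linear program (ALP) \cite{SS,ALP} reduces the variables by searching only in the span of some chosen features. The generalized reduced linear program (GRLP) of Lakshminarayanan and Bhatnagar \cite{LB} also reduces the constraints, by keeping only a few non-negative combinations of them.

Every feasible point of the ALP lies above $J^*$, which makes its error easy to bound. A feasible point of the GRLP may fall below $J^*$, and the difficulty in the main theorem of \cite{LB} is to say by how much. We answer this by looking at a single worst state. Our contributions are as follows.
\begin{enumerate}
\item We prove the main theorem of \cite{LB} directly from the definitions and the Bellman equation.
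\item The proof lowers the coefficient $6$ in that theorem to $2$. We show that neither coefficient of the resulting bound can be lowered further.
\item We identify what is needed of the parameter set of the GRLP, and show that some such condition is unavoidable.
\end{enumerate}
Sections~2 and~3 fix notation and review earlier work. Section~4 contains the theorem and its complete proof, and Section~5 the examples. The appendix proves two supplementary statements on which the main proof does not depend.

\section{Markov Decision Processes (MDPs)}
\textbf{The Model:} There are $n$ states and $d$ actions. Action $a$ in state $s$ earns $g_a(s)$ and leads to $s'$ with probability $p_a(s,s')$. Rewards are discounted by $\alpha\in(0,1)$.

\smallskip\noindent
\textbf{Notation:} Vectors are compared componentwise. For a scalar $t$ we write $J+t$ for $J+t\one$, where $\one$ is the all-ones vector. The first standard basis vector is $e_1$, and $\|J\|_{1,c}=\sum_s c(s)|J(s)|$.

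\smallskip\noindent
\textbf{The Bellman Equation and Operator:} Define $E,H\colon\R^n\to\R^{nd}$ by
\[
(EJ)(s,a)=J(s),\qquad (HJ)(s,a)=g_a(s)+\alpha\sum_{s'}p_a(s,s')J(s'),
\]
and let $(TJ)(s)=\max_a (HJ)(s,a)$. Thus $J_1\ge TJ_2$ means the same as $EJ_1\ge HJ_2$. The optimal value function satisfies $J^*=TJ^*$ \cite{Put}. Since each $p_a(s,\cdot)$ is a probability vector, for every $t\in\R$,
\begin{equation}\label{shift}
J_1\le J_2+t\quad\Longrightarrow\quad HJ_1\le HJ_2+\alpha t\ \text{ and }\ TJ_1\le TJ_2+\alpha t .
\end{equation}
We use nothing else about MDPs.

\section{Approximate Linear Programming}
Given an $n\times k$ feature matrix $\Phi$ and a probability vector $c\in\R^n$, the ALP is
\[
\min_{r\in\R^k}\ c^\top\Phi r\quad\text{s.t.}\quad \Phi r\ge T\Phi r .
\]
When $\one$ is in the span of $\Phi$, de Farias and Van Roy \cite{ALP} showed that a solution $\tilde r_c$ satisfies
\begin{equation}\label{alpbnd}
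\|J^*-\Phi\tilde r_c\|_{1,c}\le\frac{2}{1-\alpha}\min_r\|J^*-\Phi r\|_\infty .
\end{equation}
We quote this only for comparison.

\subsection{Related Work}
\textbf{Constraint sampling and the GRLP:} Keeping a random subset of the constraints was analyzed in \cite{CS}, for a sampling distribution that depends on an optimal policy. The bound of \cite{LB} applies to arbitrary non-negative combinations of constraints. The closest later work is by Lakshminarayanan, Bhatnagar and Szepesv\'ari \cite{LBS}. They give a weighted-norm bound with a modified constraint term and the coefficient $5$ in place of $6$, again through a contraction operator and its fixed point. They suspect that the excess over \eqref{alpbnd} comes from the analysis. Shariff and Szepesv\'ari \cite{ShS} build on that result to plan with core states. We know of no earlier proof that avoids the auxiliary fixed point.

\smallskip\noindent
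\textbf{Other works:} The devices in our proof are all known. Step~1 is the classical argument of examining the state where an inequality fails most, and rests on the monotonicity and discounting properties \eqref{shift}, which go back to Blackwell \cite{Bla}. The feasible point in Step~2 is due to \cite{ALP} and is also used in \cite{LB}. Step~3 combines a one-sided bound with optimality, as is done in \cite{CS,SALP}. Our contribution is to apply the first device directly to the GRLP solution and the vector $\bj$ of \cite{LB}, which makes the operator theory unnecessary.

\smallskip\noindent
\textbf{Open Questions:} This work leaves two questions, which we answer below.
\begin{itemize}
\item Does the GRLP admit an analysis as elementary as that of the ALP?
\item What are the best constants in its error bound?
\end{itemize}

\section{Generalized Reduced Linear Program}
For an $nd\times m$ matrix $W$ and a parameter set $\chi\subseteq\R^k$, the GRLP is
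\begin{equation}\label{grlp}
\min_{r\in\chi}\ c^\top\Phi r\quad\text{s.t.}\quad W^\top E\Phi r\ge W^\top H\Phi r .
\end{equation}
In \cite{LB} these constraints are abbreviated to $W^\top\Phi r\ge W^\top T\Phi r$. Let $\hr$ be any solution and let $\hj=\Phi\hr$.

\begin{assumption}\label{a1}
The entries of $W$ are non-negative, the first column of $\Phi$ is $\one$, and $c$ is a probability vector.
\end{assumption}

The bound is expressed through the following objects from \cite{LB}.

\begin{definition}\label{ops}
The least upper bound projection $\Gamma$ and its approximation $\tg$ are given by\footnote{In \cite{LB} one takes a minimizer for each state and then the componentwise minimum of the $n$ resulting vectors, which gives the same values. The range $j=1,\dots,k$ printed in the definitions there is a misprint for $j=1,\dots,n$, as Remark~1 and the appendix of that paper show.}
\begin{align*}
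(\Gamma J)(s)&=\inf\{(\Phi r)(s): r\in\chi,\ \Phi r\ge TJ\},\\
(\tg J)(s)&=\inf\{(\Phi r)(s): r\in\chi,\ W^\top E\Phi r\ge W^\top HJ\}.
\end{align*}
\end{definition}

\begin{definition}
Let $\bj=\Gamma J^*$, let $r^*$ minimize $\|J^*-\Phi r\|_\infty$ over $\R^k$, and put
\[
\eps=\|J^*-\Phi r^*\|_\infty,\qquad \beta=\|\Gamma\bj-\tg\bj\|_\infty,\qquad t=\max_s\big(\bj(s)-\hj(s)\big).
\]
\end{definition}

As in \cite{LB}, the vectors $\bj$, $\Gamma\bj$ and $\tg\bj$ are understood to be finite. The proof in \cite{LB} freely adds multiples of $e_1$ to parameter vectors and treats the results as members of $\chi$. We need to do so only twice.

\begin{assumption}\label{a2}
The set $\chi$ contains \textup{(a)} $r'=r^*+\frac{1+\alpha}{1-\alpha}\eps e_1$ and \textup{(b)} $\hr+\alpha te_1$.
\end{assumption}

\begin{remark}
Assumption~\ref{a2} is automatic if $\chi=\R^k$, as in \cite{LBS}, or if $\chi$ contains $r^*$ and leaves the weight of the constant feature free. It also holds for boxes containing $r^*$ whose first side is long enough (Lemma~\ref{box}). The text of \cite{LB} allows any bounded $\chi$ containing the solution, but read literally in that way the theorem is false (Section~\ref{ex}). Section~\ref{disc} confirms that our argument applies whenever the original one does.
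\end{remark}

\subsection{Main Result}
\begin{theorem}\label{main}
Under Assumptions~\ref{a1} and~\ref{a2},
\begin{equation}\label{bnd}
\|J^*-\hj\|_{1,c}\le\frac{2\|J^*-\Phi r^*\|_\infty+2\|\Gamma\bj-\tg\bj\|_\infty}{1-\alpha}.
\end{equation}
In particular Theorem~5 of \cite{LB}, which has $6$ in place of the first $2$, holds.
\end{theorem}

\begin{proof}
\emph{Step 1: $\hj$ is nowhere far below $J^*$.}
By its definition $\bj\ge TJ^*=J^*$. Raising $J$ can only shrink the feasible set defining $\Gamma J$, so $\Gamma\bj\ge\Gamma J^*=\bj$. From $\bj\le\hj+t$, \eqref{shift}, $W\ge0$ and the feasibility of $\hr$ we get
\[
W^\top H\bj\ \le\ W^\top(H\hj+\alpha t)\ \le\ W^\top E(\hj+\alpha t).
\]
So $\hj+\alpha t=\Phi(\hr+\alpha te_1)$ is feasible in the definition of $\tg\bj$, and
\begin{equation}\label{key}
\hj+\alpha t\ \ge\ \tg\bj\ \ge\ \Gamma\bj-\beta\ \ge\ \bj-\beta .
\end{equation}
At a state where $\bj-\hj$ equals $t$, this says $t\le\alpha t+\beta$. Hence
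\begin{equation}\label{low}
\hj-J^*\ \ge\ \hj-\bj\ \ge\ -t\ \ge\ -\frac{\beta}{1-\alpha}.
\end{equation}

\emph{Step 2: on average, $\hj$ is not far above $J^*$.}
Let $\eta=2\eps/(1-\alpha)$. Since $\Phi r'=\Phi r^*+\eta-\eps$ and $\eta-2\eps=\alpha\eta$,
\[
J^*+\alpha\eta\ \le\ \Phi r'\ \le\ J^*+\eta .
\]
By \eqref{shift}, $T\Phi r'\le J^*+\alpha\eta\le\Phi r'$. As $W\ge0$, the vector $r'$ is feasible for \eqref{grlp}, so
\begin{equation}\label{up}
c^\top(\hj-J^*)\ \le\ c^\top(\Phi r'-J^*)\ \le\ \eta .
\end{equation}

\emph{Step 3.} If $b\ge0$ and $x\ge-b$, then $|x|\le x+2b$. Thus \eqref{low} and \eqref{up} give
\[
\|J^*-\hj\|_{1,c}\ \le\ c^\top(\hj-J^*)+\frac{2\beta}{1-\alpha}\ \le\ \frac{2\eps+2\beta}{1-\alpha}.\qedhere
\]
\end{proof}

\subsection{Result Discussion}\label{disc}
\textbf{Relation to the original proof:} The proof in \cite{LB} takes about a dozen intermediate statements. It shows that $\Gamma$ and $\tg$ are contractions and constructs the fixed point $\hat V$ of $\tg$. It proves $\hj\ge\hat V$ by a monotone iteration, bounds $\|J^*-\bj\|_\infty$, and estimates $\|J^*-\hat V\|_\infty$ by a telescoping series. It then recasts the GRLP as minimizing the distance to $\hat V$. The single feasibility check in Step~1 replaces all of this. We also need neither the full rank of $W$ nor uniqueness of the solution of any program.

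\smallskip\noindent
\textbf{Error Terms:} The two errors act in opposite directions. The term $\beta$ alone limits underestimation, at every state and for every feasible point, since Step~1 does not use optimality. The term $\eps$ alone limits the signed average error. In \cite{LB} the two-sided distance from $J^*$ to $\hat V$ carries a term $2\eps/(1-\alpha)$ and is paid twice, which explains the coefficient $6$. If all constraints are kept, then $\beta=0$ and \eqref{bnd} is exactly \eqref{alpbnd}.

\smallskip\noindent
\textbf{The parameter set:} Assumption~\ref{a2}(a) is used verbatim in \cite{LB}, where $r'$ is declared feasible for the GRLP. Assumption~\ref{a2}(b) serves only to give the first inequality in \eqref{key}. That inequality also holds whenever the identity $\tg(J+t)=\tg J+\alpha t$, on which \cite{LB} relies, is valid, because then
\[
\tg\bj\le\tg(\hj+t)=\tg\hj+\alpha t\le\hj+\alpha t .
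\]
So no case covered by the original argument is lost.

One may instead regard $\chi$ only as a safeguard in \eqref{grlp}, and take the infima in Definition~\ref{ops} over $\R^k$. Then (b) is not needed. Part (a) serves only to give $c^\top\hj\le c^\top\Phi r'$. The same proof therefore gives \eqref{bnd} for \emph{every} set $\chi$ that contains a solution of the ALP or of the unrestricted GRLP.

\smallskip\noindent
\textbf{Weighted norms:} The three steps also work with a Lyapunov function in place of $\one$; see Theorem~\ref{wt}.

\section{Application to Two-State MDPs}\label{ex}
In each example $n=2$ and $W$ has full rank. In the first two, $\chi=\R^k$.

\smallskip\noindent
\textbf{The coefficient of $\eps$ is optimal:} Take one action, which always leads to state $2$, with rewards $(1,0)$. Let $\Phi=\one$ and $c=(0,1)$, and keep only the constraint of state $1$. Then $J^*=(1,0)$, $\eps=1/2$, $\bj=\one$ and $\Gamma\bj=\tg\bj=(1+\alpha)\one$, so $\beta=0$. The GRLP constraint is $r\ge1+\alpha r$, and the error is $1/(1-\alpha)=2\eps/(1-\alpha)$.

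\smallskip\noindent
\textbf{The coefficient of $\beta$ is optimal:} Let both states be absorbing, let actions $1$ and $2$ earn $0$ and $-1$, and let $\Phi$ span $\R^2$. Then $J^*=\bj=\Gamma\bj=0$ and $\eps=0$. For $N>0$, let $W$ have the columns $e_{(1,2)}$, $e_{(2,1)}$ and $Ne_{(1,1)}+e_{(2,1)}$, indexed by (state, action). The GRLP constraints on $J=\Phi r$ are
\[
J(1)\ge-\tfrac{1}{1-\alpha},\qquad J(2)\ge0,\qquad NJ(1)+J(2)\ge0 .
\]
Those defining $\tg\bj$ are the same, except that the first is $J(1)\ge-1$. So $\tg\bj=(-1,0)$ and $\beta=1$. For $c=(N+1,1)/(N+2)$ the objective is proportional to the sum of the first and third left-hand sides, and the unique solution is $\hj=(-1,N)/(1-\alpha)$. Its error is
\[
\frac{2N+1}{N+2}\cdot\frac{\beta}{1-\alpha},
\]
and the first factor tends to $2$ as $N\to\infty$.

\smallskip\noindent
\textbf{A condition on $\chi$ is necessary:} Let $\alpha=1/2$ and let $c$ be uniform. Actions $1$ and $2$ earn $0$ and $-1$, and both always lead to state $2$. Let $\Phi r=(r_1+r_2,\,r_1+2r_2)$. Then $J^*=0$ and $\eps=0$. Keep the constraints of the pairs $(1,1)$ and $(2,2)$, namely $J(1)\ge J(2)/2$ and $J(2)\ge-2$. Over $\R^2$ the unique solution is $\hr=(0,-1)$, with $\hj=(-1,-2)$ and error $3/2$.

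The box $\chi=[-2,0]^2$ contains this solution, and also the ALP solution $r^*=0$. The programs defining $\Gamma0$ and $\tg0$ both include the constraint $r_1+r_2\ge0$, so their only feasible point in $\chi$ is $0$. Hence $\bj=\Gamma\bj=\tg\bj=0$ and $\beta=0$. Both \eqref{bnd} and the bound of \cite{LB} would assert that the error is zero. What fails is Assumption~\ref{a2}(b), since $\hr+\alpha te_1=(1,-1)\notin\chi$.

\section{Conclusion}
The GRLP error bound follows from two shifts by a constant. Shifting the GRLP solution gives a feasible point for $\tg\bj$, and hence a lower bound. Shifting the best approximation to $J^*$ gives a feasible point for the GRLP, and hence an upper bound. Together they prove the theorem of \cite{LB} with optimal constants. Choosing $W$ so that $\beta$ is small is a separate problem, which we have not addressed.

\appendix
\section{Proofs of Supplementary Statements}
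\begin{lemma}\label{box}
Suppose Assumption~\ref{a1} holds and $W\ne0$. Let $\chi=[-M,M]\times\chi_0$, where $\chi_0\subset\R^{k-1}$ is compact and contains $(r^*_2,\dots,r^*_k)$. Then Assumption~\ref{a2} holds for all sufficiently large $M$.
\end{lemma}
\begin{proof}
For large $M$ we have $r'\in\chi$. Step~2 then gives $\Phi r'\ge J^*$ and $c^\top\hj\le c^\top\Phi r'$. The first inequality implies $J^*\le\bj\le\Phi r'$. Since $\chi_0$ is bounded, the second bounds the first coordinate of $\hr$ from above. A non-zero column $w$ of $W$ bounds that coordinate from below, because it enters the corresponding constraint with coefficient $(1-\alpha)w^\top\one>0$. None of these bounds depends on $M$. So $\hr$ and $t$ stay bounded as $M$ grows, and eventually $\hr+\alpha te_1\in\chi$.
\end{proof}

For $\psi>0$ write $\|J\|_{\infty,\psi}=\max_s|J(s)|/\psi(s)$.

\begin{theorem}\label{wt}
Let $\chi=\R^k$, $W\ge0$ and $c\ge0$. Let $\psi>0$ lie in the span of $\Phi$, and let $\rho<1$ satisfy $\alpha\sum_{s'}p_a(s,s')\psi(s')\le\rho\psi(s)$ for all $s,a$. Then for both $V=J^*$ and $V=\bj$,
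\[
\|J^*-\hj\|_{1,c}\le\frac{2c^\top\psi}{1-\rho}\Big(\min_r\|J^*-\Phi r\|_{\infty,\psi}+\|\Gamma V-\tg V\|_{\infty,\psi}\Big).
\]
\end{theorem}
\begin{proof}
In this proof let $\eps$ and $\beta$ denote the two terms in parentheses, and let $r^*$ attain the first. We may assume $\beta<\infty$. In place of \eqref{shift} we use that, for $\tau\ge0$, $J_1\le J_2+\tau\psi$ implies $HJ_1\le HJ_2+\rho\tau E\psi$.

As in Step~1, $J^*\le V\le\Gamma V$. Let $\tau\ge0$ be least with $V\le\hj+\tau\psi$. Then $W^\top HV\le W^\top E(\hj+\rho\tau\psi)$, so $\hj+\rho\tau\psi\ge\tg V\ge V-\beta\psi$. Hence $\tau\le\rho\tau+\beta$, and $\hj-J^*\ge-\beta\psi/(1-\rho)$.

Let $\eta=2\eps/(1-\rho)$ and $U=\Phi r^*+(\eta-\eps)\psi$. Then $J^*+\rho\eta\psi\le U\le J^*+\eta\psi$, so $TU\le U$ and $c^\top(\hj-J^*)\le\eta\,c^\top\psi$. Step~3, with $b=\beta\psi(s)/(1-\rho)$ at state $s$, completes the proof.
\end{proof}

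\begin{remark}
Theorem~IV.1 in the arXiv version of \cite{LBS} has this form with $V=J^*$, a factor $2.5$ on the first term, and $EJ^*$ in place of $HJ^*$ in the definition of $\tg J^*$. The two definitions agree when $W$ selects some states and keeps each of their $d$ constraints separately. In that case Theorem~\ref{wt} removes the factor $2.5$. For general $W$ one must use $HJ^*$. Indeed, take one state, $\Phi=1$ and two actions with rewards $1$ and $0$, and keep only the second constraint. The error is $1/(1-\alpha)$, whereas with $EJ^*$ both terms of the bound would vanish.
\end{remark}

\end{document}
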